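# Morse Theory and the Topology of the Weakly Efficient Set for Non-Regular Multiobjective Programming Problems with Inequality-Type Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Morse theory is developed for multiobjective problems with $C^2$ data and a compact feasible set, whose inequality constraints may be non-regular but are 2-regular, in the sense of Izmailov, on all nonzero directions. Away from generalized Karush-Kuhn-Tucker points, the level sets change only by attaching, for each non-regular point, a cone over its critical directions. If such a problem is 2-KKT-pseudoinvex and its feasible set is a full-dimensional topological manifold with boundary, then the weakly efficient set has the Čech cohomology of the feasible set, and its homotopy type when the data are analytic. Without the manifold hypothesis, every nonempty finite homotopy type occurs inside a contractible feasible set. We compute the discrepancy exactly when the linearized cones at the non-regular points are not subspaces. A connectedness theorem under an index condition, with no regularity assumption, is also proved.

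*Keywords:* Generalized convexity, 2-regularity, Morse theory, connectedness, weakly efficient solutions

*Mathematics Subject Classification:* 90C29, 90C46, 58E05, 26B25

## 1. Introduction

A problem with conflicting objectives usually has a whole set of solutions. One wants to describe this set by multipliers, and also to know its topology, since a continuation method can only explore the component in which it starts. We consider the problem

$$\text{Min } f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in A=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\}.\tag{MOP}$$

Throughout, $f$ and $g$ are of class $C^2$, the set $A$ is nonempty and compact, and $W$ is the set of weakly efficient solutions.

The classical connectedness and contractibility theorems of Naccache [19], Warburton [25] and Benoist [4] assume convexity or quasiconvexity. Multiplier descriptions of $W$ need much less. Following Martin [18], Osuna-Gómez *et al.* [20] showed that all Karush-Kuhn-Tucker (KKT) points are weakly efficient exactly when the problem is KKT-pseudoinvex. Hernández-Jiménez *et al.* [13] extended this to non-regular constraints. They used Izmailov's 2-regularity [15] to define generalized KKT points and 2-KKT-pseudoinvex problems. It is natural to ask whether this very weak form of convexity still controls the topology of $W$. For a scalar objective, related results on invex and Polyak-Łojasiewicz functions are given in [23] and [6].

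The question belongs to Morse theory. For regular constraints, level sets change only at KKT points [16]; for several objectives, see [21], [24] and [8]. Without regularity this fails, and the relevant stationary points have been identified for special structures, such as complementarity and vanishing constraints ([17], [9]). Stratified Morse theory [10] describes the change on a Whitney stratified set through the lower half of a link. That idea underlies Theorem 4.1 below. Here, however, no stratification is assumed, and both the hypothesis and the attached set are expressed through $f'$, $g'$ and $g''$.

Suppose that the constraints are 2-regular on all nonzero directions, which forces the non-regular points to be isolated. We prove the following.

- Between two levels that enclose no generalized KKT point, each non-regular point attaches a cone over its critical directions (Theorem 4.1). Izmailov's equations detect every nontrivial attachment once their direction is allowed to leave the tangent cone (Theorem 4.4).
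- If (MOP) is 2-KKT-pseudoinvex and $A$ is a topological $n$-manifold with boundary, then $W$ has the Čech cohomology of $A$, and its homotopy type for analytic data (Theorem 6.4).
- If (MOP) is 2-KKT-pseudoinvex and the linearized cones at the non-regular points are not subspaces, the same holds with no manifold hypothesis, after the non-regular points outside $W$ are removed from $A$ (Theorem 6.3). In this class we characterize the feasible sets for which $W$ always has the cohomology of $A$ (Theorem 6.5).

Theorem 6.6 treats constraints with no regularity at all, under a condition on the index of the Lagrangian.

Section 2 collects the definitions. Section 3 describes the feasible set near a 2-regular point, and Section 4 contains the Morse theory. Examples follow in Section 5, the results on $W$ in Section 6, and the conclusions in Section 7.

## 2. Optimality conditions and level sets

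For vectors, $y<y'$ and $y\leqq y'$ are meant componentwise, and $\mathbf 1=(1,\dots,1)$. Gradients are rows. We put $I(x)=\{i:g_i(x)=0\}$. Cohomology is Čech cohomology over a fixed field, and the reduced group $\tilde H^{-1}(\emptyset)$ is that field.

**Definition 2.1.** A point $x\in A$ is *dominated* if $f(x')<f(x)$ for some $x'\in A$. Otherwise it is *weakly efficient*.

**Definition 2.2.** A *Fritz John multiplier* at $x\in A$ is a nonzero pair $(\nu,\lambda)\geqq0$, with $\lambda$ supported in $I(x)$, such that $\nu f'(x)+\lambda g'(x)=0$. If there is one with $\nu\ne0$, then $x$ is a *vector KKT point* (VKKTP). The point $x$ is *regular* if some $\xi$ satisfies $\nabla g_i(x)\xi<0$ for all $i\in I(x)$, and *singular* otherwise.

The singular points form a closed set, and every point of $W$ has a Fritz John multiplier. By Gordan's theorem, finitely many linear forms are simultaneously negative at some vector unless a nontrivial nonnegative combination of them vanishes. Hence a regular point that is not a VKKTP admits $\xi$ with

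$$f'(x)\xi<-\mathbf 1,\qquad \nabla g_i(x)\xi<0\quad(i\in I(x)).\tag{1}$$

Following [15], put

$$\begin{aligned}
K(x)&=\{h:\nabla g_i(x)h\le0,\ i\in I(x)\},\qquad I_h=\{i\in I(x):\nabla g_i(x)h=0\},\\
Y_h&=\{y:\nabla g_i(x)y+\tfrac12\nabla^2g_i(x)[h,h]\le0,\ i\in I_h\},\\
H(x)&=\{h\in K(x):Y_h\neq\emptyset\}.
\end{aligned}$$

For $h\in H(x)$, let $J_h$ consist of the indices $i\in I_h$ whose inequality is an equality on all of $Y_h$. We also use the compact semialgebraic sets

$$L(x)=\{h\in H(x):|h|=1\},\qquad D(x)=\{h\in L(x):f'(x)h\leqq0\}.$$

The elements of $D(x)$ are the *critical directions*.

**Definition 2.3 ([15]).** The constraints are *2-regular at $x$ on $h\in H(x)$* if there are $\xi,\eta$ such that

$$\nabla g_i(x)\xi\le0\quad(i\in I_h),\qquad \nabla g_i(x)\eta+\nabla^2g_i(x)[h,\xi]<0\quad(i\in J_h).$$

We call $x$ a *2-regular point* if this holds on every nonzero $h\in H(x)$. Regular points are 2-regular. We call a singular point *one-sided* if $K(x)$ is not a linear subspace.

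**Definition 2.4 ([13]).** A point $x\in A$ is a *vector generalized KKT point* (VGKKTP) if the constraints are 2-regular at $x$ on some $h\in H(x)$, and

$$\nu f'(x)+\sum_{i\in I(x)}\big(\lambda_i\nabla g_i(x)+\mu_i\nabla^2g_i(x)[h,\cdot]\big)=0,\qquad\sum_{i\in I(x)}\mu_i\nabla g_i(x)=0\tag{2}$$

for some $\nu,\lambda,\mu\geqq0$ with $\nu\neq0$ and $\mu$ supported in $J_h$.

Taking $y\in Y_h$ gives $\sum\mu_i\nabla^2g_i(x)[h,h]=-2\sum\mu_i\nabla g_i(x)y=0$. So (2) implies

$$\nu f'(x)h=-\sum\lambda_i\nabla g_i(x)h\ge0.\tag{3}$$

We call a VGKKTP *tight* if $h$ and the multipliers can be chosen with $\nu f'(x)h=0$, that is, with $\lambda$ supported in $I_h$. At a regular point, VKKTP, VGKKTP and tight VGKKTP mean the same thing.

**Lemma 2.5.** *Let the constraints be 2-regular at $x$ on $h$. If* (2) *holds with $\nu=0$, $\lambda,\mu\geqq0$ and $\mu$ supported in $J_h$, then $\mu=0$.*

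*Proof.* By (3), $\lambda$ is supported in $I_h$. Apply the two equations in (2) to the vectors $\xi$ and $\eta$ of Definition 2.3, respectively, and add. The sum would be negative if $\mu\ne0$. □

By [13, Theorem 6.3], (MOP) is *2-KKT-pseudoinvex* if and only if every VGKKTP is weakly efficient. This is the only property we use, and it may be taken as the definition. Likewise, (MOP) is *KKT-pseudoinvex* if and only if every VKKTP is weakly efficient [20].

A *scalarization* is a function $\varphi=\gamma\circ f$, where $\gamma$ is continuous and $y<y'$ implies $\gamma(y)<\gamma(y')$. Its level sets are $A_t=\{x\in A:\varphi(x)\le t\}$. The main example is the merit function (see [22])

$$u=\gamma_0\circ f,\qquad \gamma_0(y)=\max_{x'\in A}\min_j\,(y_j-f_j(x')).\tag{4}$$

It is nonnegative on $A$, and its zeros in $A$ are the points of $W$.

**Definition 2.6.** Let $W\subseteq X\subseteq A$. We say that $W$ is a *core* of $X$ if it has arbitrarily small compact neighborhoods $U$ in $A$ such that $U\subseteq X$ is a homotopy equivalence.

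**Lemma 2.7.** *If $W$ is a core of $X$, then $\check H^*(X)\to\check H^*(W)$ is an isomorphism. In particular, $W$ is connected if and only if $X$ is. If moreover $f$ and $g$ are analytic, then $W\subseteq X$ is a homotopy equivalence.*

*Proof.* The first statement follows from the continuity of Čech cohomology. For analytic data, $(A,W)$ is a compact subanalytic pair, so it can be triangulated [12]. We can then choose $W\subseteq U'\subseteq N\subseteq U$, with $U,U'$ as in Definition 2.6 and $W$ a deformation retract of $N$. Since $W\subseteq N$ and $U'\subseteq U$ are homotopy equivalences, $U'\subseteq N$ has a left and a right homotopy inverse. Hence all these inclusions are homotopy equivalences. □

All vector fields below are built in the same way. At each point of a set we find a vector satisfying finitely many strict convex inequalities, such as (1). The same vector works at nearby points of the set, where no new constraint is active. A partition of unity then gives a smooth field.

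## 3. Description of the feasible set near a 2-regular point

Fix a singular point $x^*$, and translate so that $x^*=0$ and $f(0)=0$. Inactive constraints are ignored. Write $G_i=\nabla g_i(0)$, $q_i(h)=\frac12\nabla^2g_i(0)[h,h]$, $K=K(0)$, $H=H(0)$ and

$$M=\Big\{\mu\geqq0:\sum\mu_iG_i=0\Big\}.$$

Let $I_0$ be the union of the supports of the elements of $M$. Put $I_1=I(0)\setminus I_0$ and $V=\{h:G_ih=0,\ i\in I_0\}$.

**Lemma 3.1.** *The $G_i$, $i\in I_0$, generate $V^\perp$ as a convex cone, and $K\subseteq V$. No nontrivial nonnegative combination of the $G_i$, $i\in I_1$, vanishes on $V$. The point $x^*$ is one-sided if and only if $I_1\ne\emptyset$.*

*Proof.* Some element of $M$ has support $I_0$, which gives the first two statements. A combination vanishing on $V$ could therefore be completed to an element of $M$ whose support meets $I_1$, which is impossible. By Gordan's theorem there is $\bar h\in V$ with $G_i\bar h<0$ for all $i\in I_1$. If $I_1\ne\emptyset$, then $\bar h\in K$ and $-\bar h\notin K$. Otherwise $K=V$. □

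We use a weighted form of the blow-up known for equality constraints ([7], [2]). Write $z=h+y$ with $h\in V$, $y\in V^\perp$, and put

$$\delta_rz=rh+r^2y,\qquad \rho(z)=(|h|^4+|y|^2)^{1/4},\qquad\Sigma=\{\rho=1\}.$$

Thus $\rho(\delta_rz)=r\rho(z)$. By Taylor's formula, as $r\to0^+$,

$$\begin{aligned}
g_i^r(z):=r^{-2}g_i(\delta_rz)&\to\hat g_i(z):=G_iy+q_i(h)&&(i\in I_0),\\
g_i^r(z):=r^{-1}g_i(\delta_rz)&\to\hat g_i(z):=G_ih&&(i\in I_1),\\
f^r(z):=r^{-1}f(\delta_rz)&\to\hat f(z):=f'(0)h,
\end{aligned}\tag{5}$$

uniformly on compact sets, together with the first derivatives. Let $\hat A=\{\hat g\leqq0\}$.

**Lemma 3.2.**

(a) *$H=\{h\in K:\sum\mu_iq_i(h)\le0\text{ for all }\mu\in M\}$. If $h\in H$, $\mu\in M$ and $\sum\mu_iq_i(h)=0$, then $\mu$ is supported in $J_h$.*

(b) *The projection $h+y\mapsto h$ maps $\hat A\setminus\{0\}$ onto $H\setminus\{0\}$. It is a homotopy equivalence over every subset of $H\setminus\{0\}$.*

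*Proof.* Let $h\in K$, so that $I_0\subseteq I_h$. The inequalities defining $Y_h$ with $i\in I_1$ can be met by adding a large multiple of $\bar h$ to $y$. Hence $h\in H$ if and only if

$$\{y\in V^\perp:G_iy\le-q_i(h),\ i\in I_0\}\neq\emptyset.\tag{6}$$

Farkas' lemma gives the formula in (a). If $\sum\mu_iq_i(h)=0$ and $y\in Y_h$, the nonpositive terms $\mu_i(G_iy+q_i(h))$ add up to zero. This proves (a).

The polyhedron (6) is the fiber over $h$. By Lemma 3.1 it is bounded, and it equals $\{0\}$ when $h=0$. By Hoffman's error bound [14], it varies continuously with $h\in H$ in the Hausdorff metric. Its point of least norm is thus a continuous section, onto which the convex fibers contract. □

**Lemma 3.3.** *Let $x^*$ be 2-regular and $z\in\hat A\setminus\{0\}$.*

(a) *There is $\zeta$ with $\nabla\hat g_i(z)\zeta<0$ whenever $\hat g_i(z)=0$.*

(b) *If $x^*$ is not a tight VGKKTP, we may also require $\hat f(\zeta)<-\mathbf 1$.*

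(c) *If $x^*$ is not a VGKKTP, we may further require $\nabla\hat g_i(z)\zeta<0$ for all $i\in I_1$.*

*Proof.* Let $z=h+y$, so that $h\in H\setminus\{0\}$. Consider a nontrivial relation

$$\nu\hat f'+\sum_{i\in I_1}\lambda_i\nabla\hat g_i(z)+\sum_{i\in I_0}\mu_i\nabla\hat g_i(z)=0$$

with nonnegative coefficients and $\mu_i\hat g_i(z)=0$. Its $V^\perp$-component says that $\mu\in M$. Hence $\sum\mu_iq_i(h)=0$, and $\mu$ is supported in $J_h$. By its $V$-component and Lemma 3.1, we can choose $\lambda_i\ge0$, $i\in I_0$, so that (2) holds.

If $\nu=0$, then $\mu=0$ by Lemma 2.5, and the relation contradicts Lemma 3.1. So $\nu\ne0$ and $x^*$ is a VGKKTP. It is tight if $\lambda_i\hat g_i(z)=0$ for all $i\in I_1$. The three statements now follow from Gordan's theorem. □

**Lemma 3.4.** *Let $x^*$ be 2-regular. There are $r_0,C>0$ such that every $x\in A$ with $0<\rho(x)\le r_0$ has the following properties.*

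(a) *It is regular.*

(b) *If $x^*$ is not a tight VGKKTP,* (1) *has a solution with $|\xi|<C$ and $|\nabla\rho(x)\xi|<C$.*

(c) *If $x^*$ is not a VGKKTP, we may further require $\nabla g_i(x)\xi<0$ for all $i\in I_1$.*

*Proof.* Otherwise a statement fails, with $C=k$, at points $x_k=\delta_{r_k}z_k$, where $r_k\to0$ and $z_k\to z\in\hat A\cap\Sigma$. Take $\zeta$ from Lemma 3.3 and put $\xi_k=r_k^{-1}\delta_{r_k}\zeta$. Both $\xi_k$ and $\nabla\rho(x_k)\xi_k=\nabla\rho(z_k)\zeta$ are bounded. Moreover, $f'(x_k)\xi_k=(f^{r_k})'(z_k)\zeta$, and $\nabla g_i(x_k)\xi_k$ is a positive multiple of $\nabla g_i^{r_k}(z_k)\zeta$. For large $k$, the indices active at $x_k$ are active at $z$. By (5), $\xi_k$ then has the required properties, a contradiction. □

In particular, a compact set of 2-regular points contains only finitely many singular points. The next proof uses the flow argument behind the stability theorem for regular constraints in [11]. The cone over the empty set is a point.

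**Theorem 3.5.** *Let $x^*$ be singular and 2-regular.*

(a) *For small $r_1>0$, a $\rho$-preserving homeomorphism of $\{\rho\le r_1\}$ carries the points of $\hat A$ onto those of $A$. Thus $A\cap\{\rho\le r_1\}$ is a cone with vertex $x^*$ over a compact set homotopy equivalent to $L(x^*)$.*

(b) *If $x^*$ is not a tight VGKKTP, then, for all small $\sigma,r_1>0$, the set*

$$B(x^*)=\{x\in A:\rho(x)\le r_1,\ f(x)\leqq f(x^*)-\sigma\rho(x)\mathbf 1\}$$

*is, in the same way, a cone over a compact set homotopy equivalent to $D(x^*)$.*

*Proof.* In (a), let $c^0=\hat g$ and $c^r=g^r$. In (b), let $c^0=(\hat g,\hat f)$ and $c^r=(g^r,f^r+\sigma\mathbf 1)$. Put $m_r=\max_ic_i^r$ on $\Sigma$. For $z\in\Sigma$ and $0<r\le r_1$, the point $\delta_rz$ lies in the set under study exactly when $m_r(z)\le0$.

At a zero of $m_0$, Lemma 3.3 gives a direction along which all vanishing $c_i^0$ have negative derivative. By homogeneity, these functions have zero derivative along $h+2y$, which is transversal to $\Sigma$. So the direction can be taken tangent to $\Sigma$. Patching and compactness give a smooth field $Y$ on $\Sigma$ and $\kappa>0$ such that

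$$\nabla c_i^0\,Y<-\kappa\quad\text{wherever }|m_0|\le\kappa\text{ and }c_i^0\ge m_0-\kappa.$$

For small $\sigma$ and $r_1$, the functions $c_i^r-c_i^0$ and their derivatives along $Y$ are less than $\kappa/2$ in absolute value. Then $m_0$ and $m_r$ both decrease along $Y$, at rate at least $\kappa/2$, in the band $\{|m_0|\le\kappa\}$. The trajectories identify this band with $\{m_0=0\}\times[-\kappa,\kappa]$, the second coordinate being $m_0$.

On each segment, $m_r$ has exactly one zero. It lies in $(-\kappa/2,\kappa/2)$ and depends continuously on $r$ and on the segment. Move $0$ to this zero by the piecewise linear map that fixes $\pm\kappa$, and use the identity outside the band. We obtain homeomorphisms $\theta_r$ of $\Sigma$, continuous in $r\in(0,r_1]$, that carry $\{m_0\le0\}$ onto $\{m_r\le0\}$.

The required map is $\delta_rz\mapsto\delta_r\theta_r(z)$. It and its inverse are continuous at $0$ because they preserve $\rho$. Lemma 3.2(b) identifies the homotopy type of the base $\{m_0\le0\}$. □

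## 4. Morse theory for non-regular multiobjective optimization problems

**Theorem 4.1.** *Let $\varphi$ be a scalarization, $a<b$, and $Z=\{x\in A:a\le\varphi(x)\le b\}$. Suppose that the points of $Z$ are 2-regular, that those at level $a$ are regular, and that $Z$ contains no tight VGKKTP. Then there is a homotopy equivalence, equal to the identity on $A_a$, from $A_b$ to a space obtained from $A_a$ by attaching finitely many cones in succession. There is one cone for each singular point $x\in Z$, and its base is homotopy equivalent to $D(x)$.*

*Proof.* Let $S$ be the finite set of singular points in $Z$. By (1) and Lemma 3.4(b), there are a constant $C$ and a smooth field $X$ on $\mathbb R^n\setminus S$ with the following properties on $Z\setminus S$. It satisfies (1) and $|X|<C$, and near each point of $S$ it satisfies $|\nabla\rho\,X|<C$ for the corresponding $\rho$.

A trajectory starting in $Z\setminus S$ stays in $Z$ until it reaches level $a$ or converges to a point of $S$. This takes bounded time, since each $f_j$ decreases at rate at least one. The function $\varphi$ decreases strictly along trajectories. If $S=\emptyset$, the time needed to reach level $a$ is therefore continuous, and $A_a$ is a strong deformation retract of $A_b$.

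In general, choose the cones $B(x^*)$, $x^*\in S$, in small disjoint neighborhoods, with $\sigma C\le1/2$. On the base $\rho=r_1$ of such a cone,

$$\varphi\le\gamma(f(x^*)-\sigma r_1\mathbf 1)<\varphi(x^*).$$

After subdividing $[a,b]$, it suffices to treat the case where $S$ lies at one level $c\in(a,b]$ and all the bases lie in $\{\varphi<a\}$. Put

$$T=A_a\cup\bigcup_{x^*\in S}B(x^*).$$

For $x\in A_b$, let $\tau(x)$ be the first time at which its trajectory meets the closed set $T$, and let $\bar x$ be the meeting point. We claim that $\tau$ is continuous. This is clear where $\varphi<a$. For the other points, note that

$$f_j-f_j(x^*)+\sigma\rho\ \text{ decreases at rate at least }1/2\ \text{ in }Z\cap\{0<\rho\le r_1\}.\tag{7}$$

Suppose first that $\bar x\notin S$. Then either $\varphi(\bar x)=a$, or $\bar x\in B(x^*)$ and $0<\rho(\bar x)<r_1$. In both cases, using (7) in the second, the trajectory immediately enters the interior of $T$ relative to $A$. Continuous dependence on initial data gives the claim.

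Suppose now that $\bar x=x^*\in S$. At a point of $Z$ where $\rho=s$ is small, the functions in (7) are $O(s)$. Since $\rho$ grows at rate at most $C$, the trajectory of that point meets $T$ within time $O(s)$. Trajectories starting near $x$ avoid $T$ until shortly before time $\tau(x)$, and are then close to $x^*$. The claim follows again.

Since the speed is bounded, the flow stopped at time $\tau$ is continuous. Hence $T$ is a strong deformation retract of $A_b$.

By (7), trajectories starting in $(T\cap Z)\setminus S$ stay in $T$ until they reach level $a$. They avoid $S$, because $\varphi<c$ on them. So $A_a$ is a strong deformation retract of $T\setminus S$. Remove from $T$ small open cones $\{\rho<r_2\}$ around the points of $S$, with closures disjoint from $A_a$, and call the rest $T'$. By Theorem 3.5(b), $T'$ is also a strong deformation retract of $T\setminus S$. Thus there is a retraction $T'\to A_a$ that is a homotopy equivalence. Finally, $T$ is obtained from $T'$ by attaching the required cones, and we compose their attaching maps with this retraction. □

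**Remark 4.2.** For $p=1$, a given singular point is a tight VGKKTP only for a null set of gradients $\ell=\nabla f(x^*)$. Indeed, partition $L(x^*)$ into finitely many manifolds on which the $G_ih$, and the forms $\sum\mu_iq_i(h)$ for the extreme rays of $M$, have constant signs. Tightness makes $0$ a critical value of $\ell$ on one of them. By the transversality theorem, this fails for almost every $\ell$.

We next give a multiplier rule that holds whenever the attached cone matters. With the notation of Section 3, put

$$Q(h)=\max\Big\{\sum\mu_iq_i(h):\mu\in M,\ \sum\mu_i=1\Big\},$$

so that $H=\{h\in K:Q(h)\le0\}$.

**Definition 4.3.** A feasible point is a *vector extended KKT point* (VEKKTP) if it is a VKKTP, or if it is singular and (2) holds for some $h\in K$ with $Q(h)\ge0$ and some $\nu,\lambda,\mu\geqq0$ such that $\nu\ne0$, $\lambda$ is supported in $I_h$, and $\sum\mu_iq_i(h)=Q(h)\sum\mu_i$.

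Every tight VGKKTP is a VEKKTP, but $h$ may now lie outside $H$. Related conditions of mixed order are shown in [3] to be necessary for scalar local minimality.

**Theorem 4.4.** *If a singular 2-regular point $x^*$ is not a VEKKTP, then $D(x^*)$ is contractible. Consequently, if the set $Z$ in Theorem 4.1 contains no VEKKTP, then $A_a\subseteq A_b$ is a homotopy equivalence.*

*Proof.* Let $P=\{h\in K\setminus\{0\}:f'(x^*)h\leqq0\}$. Since $x^*$ is not a VKKTP, Motzkin's alternative gives $h_0\in K$ with $f'(x^*)h_0<0$. The set $P$ is star-shaped about $h_0$, so it is contractible.

Write $Q=\max_\alpha Q_\alpha$, where the quadratic forms $Q_\alpha$ correspond to the vertices of $\{\mu\in M:\sum\mu_i=1\}$. For $h\in P$ with $Q(h)\ge0$, we claim that some $\xi\in V$ satisfies

$$f'(x^*)\xi<0,\qquad G_i\xi<0\ \ (i\in I_1\cap I_h),\qquad\nabla Q_\alpha(h)\xi<0\ \text{ if }Q_\alpha(h)=Q(h).$$

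Otherwise, Gordan's theorem gives a nontrivial relation on $V$. Lemma 3.1 completes it to (2), with $\lambda$ and $\mu$ as in Definition 4.3. By hypothesis $\nu=0$, and then $\mu\ne0$ by Lemma 3.1. Applying (2) to $h$ gives $Q(h)=0$. By Lemma 3.2(a), $h\in H$ and $\mu$ is supported in $J_h$. This contradicts Lemma 2.5.

Patch these vectors on the unit sphere of $V$, and extend the field homogeneously with degree zero. While $Q\ge0$, its trajectories stay in $P$. For some $\kappa>0$ they satisfy $f'(x^*)h(t)\leqq-\kappa t\mathbf 1$, and $Q$ decreases at rate at least $\kappa|h(t)|$. Thus $|h(t)|$ is bounded below by a positive multiple of $t$, and $Q$ reaches zero in a finite time that depends continuously on the initial point.

So $P$ deformation retracts onto $P\cap H\cong D(x^*)\times(0,\infty)$, which is therefore contractible. Attaching a cone with a contractible base does not change the homotopy type. □

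## 5. Examples

In the first example, the generalized KKT condition separates two kinds of topological behavior.

**Example 5.1.** Let $p=1$, and let $M$ be a ray spanned by a vector $\mu$ with support $I(x^*)$. Suppose that $q=\sum\mu_i\nabla^2g_i(x^*)$ is nondegenerate on $V$, with $k$ negative eigenvalues, and that $\ell=\nabla f(x^*)|_V\ne0$. Then $x^*$ is 2-regular and $H=\{h\in V:q[h,h]\le0\}$. Define $v\in V$ by $q[v,\cdot]=-\ell$. Equation (2) says that $h$ is a positive multiple of $v$. In suitable coordinates $h=(s,t)$, $s\in\mathbb R^k$, we have $q[h,h]=|t|^2-|s|^2$ and the following cases.

- If $q[v,v]<0$, we may take $\ell$ proportional to $s_1$. Then $D(x^*)$ deformation retracts onto a hemisphere, and the homotopy type does not change.
- If $q[v,v]=0$, then $x^*$ is a VGKKTP.
- If $q[v,v]>0$, we may take $\ell$ proportional to $t_1$. Then $D(x^*)\simeq S^{k-1}$, and a $k$-cell is attached. The point is a VEKKTP but not a VGKKTP. □

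The next example shows that 2-KKT-pseudoinvexity alone does not restrict the homotopy type of $W$.

**Example 5.2.** Let $\Delta$ be the barycentric subdivision of a nonempty finite simplicial complex, with vertices $1,\dots,n$. Put $s(x)=\sum x_i$, and let $N(x)$ be the sum of the products $x_ix_j$, $i<j$, such that $\{i,j\}$ is not an edge. The zeros of $N$ in the standard simplex form $|\Delta|$.

For small $\varepsilon>0$, the part of the simplex where $N\le\varepsilon$ is homotopy equivalent to $|\Delta|$, and $\varepsilon$ is not a critical value of $N$ on any open face. Both facts are standard for semialgebraic functions [5, Chapter 9]. Consider

$$\text{Min }-s(x)\quad\text{s.t.}\quad-x\leqq0,\quad s(x)-1\le0,\quad N(x)-\varepsilon s(x)^2\le0.$$

At a nonzero point of the orthant where the last constraint is active, it decreases along some direction tangent to the face containing the point. This shows that the origin is 2-regular. Adding a small multiple of $\mathbf 1$ and a large multiple of $-x$ to that direction shows that the other feasible points are regular. The origin is one-sided.

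The origin is not a VGKKTP, because (3) would give $s(h)\le0$. At a VKKTP with $0<s(x)<1$, applying the multiplier equation to $x$ would give $s(x)=0$. So the problem is 2-KKT-pseudoinvex. Its feasible set is star-shaped, while $W=A\cap\{s=1\}\simeq|\Delta|$. □

The last example shows that one-sidedness cannot be dropped from Theorem 6.3.

**Example 5.3.** In $\mathbb R^3$, let $g_\pm=25x_1^2-(x_2\mp4x_1)^2-(x_3+4x_1)^2$, and consider

$$\text{Min }x_3\quad\text{s.t.}\quad g_\pm(x)\le0,\quad-x_3-\varepsilon\le0,\quad|x|^2-1\le0.$$

In the plane $x_1=1$, the cone $H(0)=\{g_\pm\le0\}$ is the complement of two open discs whose boundaries cross transversally. Hence the origin is 2-regular, and $L(0)$ is an annulus. The other feasible points are regular, since $-x$ decreases the last two constraints where they are active. The set $A\setminus\{0\}$ is connected.

The vector $(0,0,-1)$ is not a nonnegative combination of the active $\nabla g_\pm(h)$ at any nonzero $h\in H(0)$. Indeed, homogeneity would give $h_3=0$. There at most one of the two constraints is active, and its derivative in $x_2$ is nonzero. So the origin is not a VGKKTP.

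For the same reason, at a VKKTP with $x_3>-\varepsilon$ the multiplier $\lambda$ of the last constraint is positive. Then $|x|=1$ and $2\lambda=-x_3<\varepsilon$. The other multipliers are bounded by regularity, so letting $\varepsilon\to0$ would contradict the previous paragraph. Thus the problem is 2-KKT-pseudoinvex for small $\varepsilon$.

Radial projection identifies $W$ with $L(0)\cap\{x_3\le-\varepsilon\}$. This set is disconnected, because the two discs cut off from the half-plane $x_3\le0$ a curvilinear triangle with vertices $(x_2,x_3)=(0,-1),(\pm1,0)$. □

## 6. Generalized convexity and the topology of the weakly efficient set

From now on the scalarization is the function $u$ in (4), and $S$ is the set of dominated singular points. A level $a>0$ is *admissible* if it contains no singular point. If all dominated points are 2-regular, each set $S\cap\{u\ge a\}$ is finite, so there are arbitrarily small admissible levels. The corresponding sets $A_a$ form a basis of compact neighborhoods of $W$ in $A$.

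**Theorem 6.1.** *Suppose that all dominated points are 2-regular.*

(a) *If* (MOP) *is 2-KKT-pseudoinvex and $S$ is finite, then*

$$\dim\check H^j(A,W)\le\sum_{x\in S}\dim\tilde H^{j-1}(D(x))\quad(j\ge0),$$

*and the alternating sums over $j$ of the two sides are equal.*

(b) *If every VEKKTP is weakly efficient, then $W$ is a core of $A$.*

*Proof.* Apply Theorem 4.1 in (a), and Theorem 4.4 in (b), with $a$ small and admissible and $b>\max_Au$. In (a), the exact sequences of the successive attachments give the assertions for $(A,A_a)$. Once $a$ lies below $u(S)$, decreasing it does not change the cohomology of this pair. We conclude by continuity. □

Part (b) includes all regular KKT-pseudoinvex problems. So far, only tight VGKKTP have mattered. Definition 2.4 also allows multipliers $\lambda_i$ with $i\notin I_h$. Excluding these as well has a geometric consequence: a descent flow can be kept away from the one-sided singular points.

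**Lemma 6.2.** *Let* (MOP) *be 2-KKT-pseudoinvex, let all dominated points be 2-regular, and let $a$ be admissible. If the points of $S_a=S\cap\partial A\cap\{u>a\}$ are one-sided, then $A_a$ is a strong deformation retract of $A\setminus S_a$.*

*Proof.* Let $x\in S$ be an interior point of $A$. Then $H(x)\ne\{0\}$ by Theorem 3.5(a). Since $x$ is not a VGKKTP, no nonzero $\nu\geqq0$ satisfies $\nu f'(x)=0$. So some $\xi$ satisfies $f'(x)\xi<-\mathbf 1$.

Combine this with (1) and Lemma 3.4(c). We obtain a smooth field $X$ on $\mathbb R^n\setminus S_a$ that is bounded on $(A\cap\{u\ge a\})\setminus S_a$ and satisfies there:

- $f'X<-\mathbf 1$;
- $\nabla g_i(x)X(x)<0$ for $x\in\partial A$ and $i\in I(x)$;
- $\nabla g_iX<0$ near each $x^*\in S_a$, for all $i$ in the nonempty set $I_1$ of that point.

Its trajectories remain feasible until they reach level $a$. None converges to a point $x^*\in S_a$. Indeed, for $i\in I_1$, the function $g_i$ would eventually be nonpositive and strictly decreasing along it, whereas $g_i(x^*)=0$. Hence every trajectory reaches level $a$, in a time that depends continuously on its initial point. □

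**Theorem 6.3.** *Let* (MOP) *be 2-KKT-pseudoinvex, let all feasible points be 2-regular, and let the points of $S$ be one-sided.*

(a) *$W$ is a core of $A\setminus S$, and*

$$\check H^j(A,W)\cong\bigoplus_{x\in S}\tilde H^{j-1}(L(x))\quad(j\ge0).\tag{8}$$

(b) *An arbitrarily $C^2$-small tightening of the constraints near $S$ gives a KKT-pseudoinvex problem with the same weakly efficient set, whose dominated points are all regular.*

*Proof.* The set $S$ is finite. It lies in $\partial A$, because a one-sided point has a nonzero active gradient. So $S_a=S$ for small $a$, and Lemma 6.2 shows that $W$ is a core of $A\setminus S$. Formula (8) follows from Lemma 2.7, Theorem 3.5(a) and excision.

For (b), take the field $X$ of Lemma 6.2 for such an $a$. For each $x^*\in S$, choose $i\in I_1$ and add $\varepsilon\beta$ to $g_i$. Here $\beta\ge0$ is smooth, equals one near $x^*$, and has small support in $\{u>a\}$. The new feasible set contains $W$ and lies in $A\setminus S$.

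On the compact set $A\cap\operatorname{supp}\nabla\beta$ we have $\nabla g_iX<0$. For small $\varepsilon$, therefore, $\nabla(g_i+\varepsilon\beta)X<0$ at all new feasible points in $\operatorname{supp}\beta$. It follows that no new feasible point outside $W$ has a Fritz John multiplier. Such points are regular and dominated, and are not VKKTP. The points of $W$ remain weakly efficient. □

We can now prove the connectedness and contractibility theorem. It does not assume one-sidedness.

**Theorem 6.4.** *Let* (MOP) *be 2-KKT-pseudoinvex, and let all dominated points be 2-regular. Suppose that $A$ is a topological $n$-manifold with boundary or, more generally, that $L(x)$ is contractible for every $x\in S\cap\partial A$. Then $W$ is a core of $A$. In particular, $W$ is connected if $A$ is connected, and $W$ is contractible if $A$ is contractible and the data are analytic.*

*Proof.* Suppose that $A$ is such a manifold, and let $x\in S\cap\partial A$. By invariance of domain, $x$ lies on the manifold boundary, so it has arbitrarily small contractible punctured neighborhoods. The inclusion between two suitable punctured cones from Theorem 3.5(a) factors through one of these. That inclusion is a homotopy equivalence, so $L(x)$ is contractible.

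Now let $L(x)$ be contractible. If $K(x)$ were a subspace, Lemma 3.2(a) would give $L(x)=-L(x)$. Then $h\mapsto-h$ would be a fixed-point-free map of a compact contractible polyhedron, contrary to the Lefschetz fixed point theorem. Hence the points of $S\cap\partial A$ are one-sided.

By Lemma 6.2, $A_a\subseteq A\setminus S_a$ is a homotopy equivalence for every admissible $a$. So is $A\setminus S_a\subseteq A$, because each point of the finite set $S_a$ has a conical neighborhood with contractible base. Lemma 2.7 gives the last assertions. □

For one-sided singularities, we obtain the weakest condition on the constraints under which $W$ always has the cohomology of $A$.

**Theorem 6.5.** *Suppose that $A$ has more than one point, that all its points are 2-regular, and that its singular points are one-sided. The following are equivalent.*

(i) *$\check H^*(A)\to\check H^*(W)$ is an isomorphism for every $C^2$ objective, with any number of components, that makes* (MOP) *2-KKT-pseudoinvex.*

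(ii) *$\tilde H^*(L(x))=0$ at every singular point $x$.*

*Proof.* By (8), (ii) implies (i). For the converse, it suffices to construct, for each singular $x^*$, a 2-KKT-pseudoinvex problem with $S=\{x^*\}$.

Choose $i\in I_1$ and put $\psi(x)=g_i(x)-|x-x^*|^2$. Suppose that $x^*$ were a VGKKTP for the objective $\psi$. Since $\nabla\psi(x^*)=G_i$, we can absorb $\nu$ into $\lambda_i$. Lemma 2.5 gives $\mu=0$, so $\lambda\in M$ with $\lambda_i>0$. This contradicts $i\in I_1$.

By Lemma 3.4, for small $\varepsilon>0$ the ball $|x-x^*|^2<\varepsilon$ contains no VGKKTP for $\psi$ and no other singular point. We may assume that it does not contain $A$. Put $f=\max\{\psi+\varepsilon,0\}^3$. On $A$, this $C^2$ function vanishes outside the ball, and $f(x^*)>0$. At the dominated points, $\nabla f$ is a positive multiple of $\nabla\psi$. Hence $f$ has the required properties. □

Finally, we drop all regularity assumptions. For $x\in A$, put

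$$E(x)=\{h:f'(x)h=0,\ \nabla g_i(x)h=0\ (i\in I(x))\},\qquad d(x)=p+|I(x)|-1-\operatorname{codim}E(x).$$

Comparing the index of the Lagrangian with such a rank defect is Arutyunov's idea for necessary optimality conditions [1].

We use two facts from [16] on scalar problems with $C^\infty$ data and a compact feasible set. First, arbitrarily $C^2$-small perturbations make the active gradients independent at all feasible points, and all critical points nondegenerate. Second, the feasible set of such a problem is obtained, up to homotopy, from a noncritical level set by attaching one cell for each KKT point above that level. The dimension of the cell is the *index* of the point, that is, the number of negative eigenvalues of the Hessian of the Lagrangian on the tangent space of the active constraints.

**Theorem 6.6.** *Let $k\ge1$. Suppose that, for every dominated point $x$ and every Fritz John multiplier $(\nu,\lambda)$ at $x$, the form $\nabla^2(\nu f+\lambda g)(x)$ is negative definite on a subspace of $E(x)$ of dimension $k+d(x)$. Then $\check H^j(A,W)=0$ for $j<k$. In particular, if $k=2$ and $A$ is connected, then $W$ is connected.*

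*Proof.* Fix $c>0$. The function $\gamma_0$ in (4) is nondecreasing and satisfies $\gamma_0(y+t\mathbf 1)=\gamma_0(y)+t$. Mollifying it gives a smooth $\gamma$ with $|\gamma-\gamma_0|<c$, whose partial derivatives are nonnegative and add up to one. Let $\varphi=\gamma\circ f$.

On a compact neighborhood $\Omega$ of $A$, choose nondegenerate smooth problems with data $(\varphi^s,g^s)\to(\varphi,g)$ in $C^2$ and $g^s<g$. For large $s$, their feasible sets $A^s$ lie in the interior of $\Omega$. Choose noncritical levels $c_s\to3c$, and put $W^s=A^s\cap\{\varphi^s\le c_s\}$.

We claim that, for large $s$, all KKT points above $c_s$ have index at least $k$. Otherwise, along a subsequence, points $x_s$ of smaller index converge to some $x\in A$ with $u(x)\ge2c$. Their multipliers $(1,\lambda^s)$, after normalization, converge to $(\alpha,\lambda)\ne0$. With $\nu=\alpha\nabla\gamma(f(x))$, the pair $(\nu,\lambda)$ is a Fritz John multiplier at $x$.

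For large $s$, the space

$$\{h:\nabla g_i^s(x_s)h=0\ (i\in I(x)),\ \nabla f_1(x)h=\dots=\nabla f_p(x)h\}$$

lies in the tangent space at $x_s$, so $\nabla\varphi^s(x_s)$ vanishes on it. It contains a subspace of dimension

$$n-|I(x)|-(p-1)-(k-1)=\dim E(x)-(k+d(x)-1)$$

on which the Hessian of the Lagrangian is positive semidefinite. Let $F$ be a limit of these subspaces. On $F$, the forms $\nabla f_j(x)$ coincide and their convex combination $\nabla\varphi(x)$ vanishes. Hence $F\subseteq E(x)$.

On $E(x)$ we have $\alpha\nabla^2\varphi(x)=\nabla^2(\nu f)(x)$. So $\nabla^2(\nu f+\lambda g)(x)$ is positive semidefinite on a subspace of $E(x)$ of codimension $k+d(x)-1$. This contradicts the hypothesis and proves the claim.

Thus $\check H^j(A^s,W^s)=0$ for $j<k$. Taking $c$ small and then $s$ large, these pairs form a basis of compact neighborhoods of $(A,W)$. Continuity of Čech cohomology gives the result. For $k=2$, it follows that $\check H^0(A)\cong\check H^0(W)$. □

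## 7. Conclusions

Izmailov's multipliers, introduced as optimality conditions, also govern the topology of compact 2-regular problems. Where they do not exist, the effect of a singular point on the level sets is determined by its critical directions, and so by first and second derivatives.

For such problems, 2-KKT-pseudoinvexity keeps the classical topological consequences of convexity when the feasible set is a full-dimensional manifold with boundary. On other feasible sets these can fail completely. For one-sided singular points, (8) measures the failure exactly, and a small tightening of the constraints recovers ordinary KKT-pseudoinvexity.

Two restrictions should be kept in mind. The homotopy type of $W$ is obtained for analytic data, while for $C^2$ data we obtain its Čech cohomology and the homotopy type of small neighborhoods. Also, non-isolated dominated singular points are covered only by Theorem 6.6, which gives a vanishing range rather than a full description.
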